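# Exact replicates of the prediction error for random effects in crossed mixed effect models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct prediction regions for centered random effects that have exact finite-sample coverage, whatever the distributions of the effects and errors. The model may contain any number of crossed or nested random terms, and the design may be unbalanced and sparse. We compute from the data a predictor and $B-1$ vectors which, together with the unobserved vector of prediction errors, have a cyclically invariant joint distribution. This needs only exchangeability within each random term, and remains exact when the variance components are estimated. Suppose the best linear unbiased predictors (BLUPs) are mean square consistent on average. We prove that the replicates can then be built, on every design, with asymptotically no loss in the mean squared error matrix. We also prove that this condition is necessary for lossless linear replicates with $B\to\infty$. Under finite variances, the resulting intervals asymptotically agree with oracle intervals based on the true distribution of the BLUP error, even when that distribution is not asymptotically normal. The replicates also give exact simultaneous intervals and finite-sample valid prediction sets for ranks.

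## 1 Introduction

In many applications of mixed effect models, the realised random effects are the objects of interest. They measure the merit of a sire, the level of a small area or the quality of a movie. They are usually predicted by empirical best linear unbiased predictors (EBLUPs); see Henderson (1975) and Robinson (1991). The analyst then needs to know how far the predictions are from the effects, and which parts of the resulting ranking can be trusted.

The usual answers are approximations. Kackar and Harville (1984), Prasad and Rao (1990) and Das et al. (2004) approximated the mean squared error (MSE) under normality, and Chatterjee et al. (2008) calibrated intervals by a parametric bootstrap. Hall and Maiti (2006) and Reluga and Sperlich (2022) gave bootstrap methods for non-normal clustered data. Wang et al. (2026) obtained asymptotic simultaneous regions for normal latent factors. The conformal intervals of Zhang and Tuoto (2026) have exact coverage averaged over areas, provided the errors are symmetric or the area means are correctly specified. Consistency of EBLUPs was studied by Jiang (1998).

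For crossed effects, Lyu, Sisson and Welsh (2025) considered the models

$$y_{ij}=\mu(x_{ij})+\alpha_i+\beta_j+e_{ij},\tag{1}$$

$$y_{ijk}=\mu(x_{ijk})+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\tag{2}$$

with $g$ rows, $h$ columns and, in (2), $m$ observations per cell. Building on Lyu et al. (2024), they proved central limit theorems for the prediction errors without assuming normality. Their intervals are asymptotic and pointwise, and require a complete balanced table and more than four moments. Their application ranks movies, which calls for joint statements about all the effects, using a complete subtable of a sparse data set.

The purpose of this paper is to show that the distribution of the prediction error need not be approximated, because exact copies of the error can be observed. A special case shows how. Take (1) with constant $\mu$ and $g=h$ prime. The error in predicting $\alpha_i-\bar\alpha$ by $\bar y_{i.}-\bar y$ is $\bar e_{i.}-\bar e$, which is the quantity behind the leading term $\bar e_{i.}$ in the expansion of Lyu et al. (2025). Now average $y-\bar y$ along the line $\{(i+tj,j):j\in\mathbb Z_g\}$. For $t\neq0$, this line meets each row and each column once, so all the effects cancel and we observe an average of centered errors. The shear $(i,j)\mapsto(i+j,j)$ permutes the $g$ families of parallel lines cyclically and preserves the distribution of the errors. The data therefore contain $g-1$ exact replicates of the whole vector $(\bar e_{i.}-\bar e)_{i\le g}$.

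This example depends on a complete set of orthogonal Latin squares, and has no covariates, shrinkage or missing cells. We show that the phenomenon survives without any of this structure. Its asymptotic cost is governed by one number $\rho$, the average relative MSE of the BLUPs, and the cost can be made to vanish if and only if $\rho\to0$.

The closest earlier work is the cyclic permutation test of Lei and Bickel (2021) for fixed-design regression, from which we take the use of cyclically invariant linear statistics. They order the observations by a genetic algorithm with no efficiency guarantee, and their confidence regions for several coefficients are unbounded. Adding permuted copies of a design to a regression is also the basis of Wen et al. (2022) and Guan (2024), and is related to knockoffs (Barber and Candès, 2015). Guo et al. (2026) give valid permutation tests under multi-way clustering. All of these concern fixed coefficients. To our knowledge, exact joint replicates for shrinkage predictors of random effects are new, as are the efficiency theorem and its converse.

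Section 2 introduces the notation, and Section 3 gives the exact regions. Section 4 determines when they can be efficient. Section 5 compares the intervals with oracle intervals, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2 Notation

We consider the model

$$y=\xi_0\mathbf 1+X\xi+\sum_{k=1}^K Z_ku_k+u_0.\tag{3}$$

Here $u_0=e$ has length $n_0=n$, and $u_k$ has length $n_k\ge2$. The matrix $[\mathbf 1,X]$ has full column rank $p+1$, and $Z_k\mathbf 1=\mathbf 1$ for each $k$. This includes the incidence matrices of arbitrary crossed, nested and interaction terms. The design is treated as fixed.

Write $v_k=u_k-\bar u_k\mathbf 1$ for the centered effects, $\mathcal H_k=\mathbf 1^\perp\subset\mathbb R^{n_k}$ and $d_k=n_k-1$. Then $v=(v_0,\dots,v_K)$ lies in $\mathcal H=\bigoplus_{k=0}^K\mathcal H_k$. Let $J_k$ be the projection of $\mathcal H$ onto $\mathcal H_k$. The target of inference is

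$$\psi=(\xi,v_1,\dots,v_K)\in\Psi=\mathbb R^p\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_K .$$

Let $C$ be the $n\times n$ centering matrix. We write Henderson's mixed model equations in their familiar form as a regression with pseudo-observations:

$$z:=(Cy,0,\dots,0)=A\psi+v,\qquad A\psi=\Big(C\big(X\xi+\textstyle\sum_{k\ge1}Z_kv_k\big),-v_1,\dots,-v_K\Big).\tag{4}$$

The map $A:\Psi\to\mathcal H$ is injective. For $\theta=(\sigma_0^2,\dots,\sigma_K^2)$ with positive entries, put

$$W=\sum_k\sigma_k^{-2}J_k,\qquad \Sigma=(A^TWA)^{-1},\qquad \hat\psi(\theta)=\Sigma A^TWz,\qquad \kappa=\frac{\max_k\sigma_k^2}{\min_k\sigma_k^2}.$$

Minimizing Henderson's penalized sum of squares over $\xi_0$ and the $\bar u_k$ leaves $(z-A\psi)^TW(z-A\psi)$. Hence $\hat\psi(\theta)$ consists of the usual generalized least squares estimator and BLUPs.

A dot denotes evaluation at the true variance components. Statements about MSEs refer to mutually independent effects and errors with mean zero and variances $\dot\theta$. In that case $\operatorname{Var}(v)=\dot W^{-1}$, and $\hat\psi(\dot\theta)$ has MSE matrix $\dot\Sigma$.

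The design enters our results through

$$\rho_k=d_k^{-1}\operatorname{tr}\{J_kA(A^TA)^{-1}A^T\},\qquad \rho=\max_{0\le k\le K}\rho_k .$$

The BLUP of $v$ is $\hat v=z-A\hat\psi(\dot\theta)$, and $\rho_k$ is within a factor $\dot\kappa$ of $\operatorname E|\hat v_k-v_k|^2/\operatorname E|v_k|^2$. Thus $\rho\to0$ says that the BLUPs of each random term, including the errors, are mean square consistent on average.

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semidefinite order.

## 3 Exact prediction regions

Fix $B\ge2$. Let $P=\bigoplus_kP_k$, where $P_k$ is an $n_k\times n_k$ permutation matrix that depends only on the design and satisfies $P_k^B=I$. Define the enlarged design

$$\mathcal A=[A,PA,\dots,P^{B-1}A].$$

We work under the following condition.

**Condition A**

1. Model (3) holds. The vectors $u_0,\dots,u_K$ are independent, and each has exchangeable coordinates.
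2. The map $\mathcal A:\Psi^B\to\mathcal H$ is injective.

Condition A1 requires no moments, symmetry or continuity. Condition A2 can be checked from the design, and Theorem 3 shows how to achieve it.

Regress $z$ on the enlarged design, and write

$$\big(\tilde\psi(\theta),T_1(\theta),\dots,T_{B-1}(\theta)\big)=(\mathcal A^TW\mathcal A)^{-1}\mathcal A^TWz,\qquad T_0(\theta)=\tilde\psi(\theta)-\psi .$$

Thus $T_0$ is the unobserved prediction error, while $T_1,\dots,T_{B-1}$ are the observed coefficients of the permuted copies.

Let $\mathbb H$ be the orthogonal projection onto the range of $\mathcal A$. We estimate the variance components by

$$\tilde\sigma_k^2=d_k^{-1}|J_k(I-\mathbb H)z|^2,$$

replacing a zero value by one. When the argument of $\tilde\psi$ or $T_t$ is omitted, it is this estimator $\tilde\theta$.

**Theorem 1.** *Suppose Condition A holds. Then*

$$(T_0,T_1,\dots,T_{B-1},\tilde\theta)\overset{D}{=}(T_1,\dots,T_{B-1},T_0,\tilde\theta).$$

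*Let $R(\cdot\,;\cdot)$ be any measurable real function and let $1\le r\le B-1$. If $\hat R$ is the $r$th smallest of $R(T_t;\tilde\theta)$, $1\le t\le B-1$, then*

$$\Pr\{R(\tilde\psi-\psi;\tilde\theta)\le\hat R\}\ge r/B,$$

*with equality if ties have probability zero. The same holds with any fixed $\theta$ in place of $\tilde\theta$.*

Theorem 1 gives intervals for any collection of linear combinations.

**Corollary 2.** *Suppose Condition A holds. Let $c_1,\dots,c_\nu\in\Psi$ be nonzero, put $\tilde s_l^2=c_l^T\Sigma(\tilde\theta)c_l$, and take $R(T;\tilde\theta)=\max_l|c_l^TT|/\tilde s_l$. Then*

$$\Pr\big\{c_l^T\psi\in[c_l^T\tilde\psi-\hat R\tilde s_l,\ c_l^T\tilde\psi+\hat R\tilde s_l]\ \text{for all }l\le\nu\big\}\ge r/B.\tag{5}$$

*Equality holds if $(u_0,\dots,u_K)$ has a density.*

For example, $B=20$ and $r=19$ give exact 95% intervals. The targets may be individual effects, sums of effects for cells, or pairwise differences.

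**Remark 1.** Simultaneous intervals remain valid for a level selected after seeing the data, such as the top-rated movie. Sorting their lower and upper limits gives a band for the quantile-quantile plot of the realised effects. Intervals for all differences $u_{ki'}-u_{ki}$ give simultaneous sets for ranks, as in Mogstad et al. (2024). Specifically, if $a_i$ of the intervals for $u_{ki'}-u_{ki}$ lie above zero and $b_i$ lie below, then level $i$ has rank between $1+a_i$ and $n_k-b_i$. All these statements have finite-sample probability at least $r/B$.

**Remark 2.** Centering the effects is unavoidable, by the argument of Bahadur and Savage (1956). Suppose an interval $I(y)$ covers $u_{k1}$, $k\ge1$, with probability at least $1-q>0$ for all independent and identically distributed effects with mean zero and finite variance. Fix such a distribution and a number $c$. Shift the distribution by $c$, mix in an atom of mass $\eta$ at $-c(1-\eta)/\eta$, and replace $\xi_0$ by $\xi_0-c$. With probability $(1-\eta)^{n_k}$, the data are unchanged and the effect is $u_{k1}+c$. Letting $\eta\to0$ gives $\Pr(u_{k1}+c\in I)\ge1-q$ for every $c$. Integrating over $c$ shows that $I$ has infinite expected length.

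Centering does not affect differences or ranks. It reduces the MSE of the BLUP of an individual effect by exactly $\dot\sigma_k^2/n_k$.

## 4 The cost of exactness

A poor permutation can make $\tilde\psi$ much less accurate than the BLUP. The loss is small when the $B$ copies of $A$ are nearly orthogonal, that is, when

$$\mathcal G(\theta)=(I_B\otimes\Sigma^{1/2})\,\mathcal A^TW\mathcal A\,(I_B\otimes\Sigma^{1/2})$$

is close to the identity. Our main theorem shows that this can be arranged on every design with small $\rho$.

**Theorem 3.** *Suppose $\varepsilon:=70(K+1)B\rho^{1/2}<1$. There is a permutation $P$ as in Section 3, computable deterministically from the design in polynomially many real arithmetic operations, such that*

$$\|\mathcal G(\theta)-I\|\le\kappa\varepsilon\qquad\text{for every }\theta.\tag{6}$$

*In particular, Condition A2 holds. If $\dot\kappa\varepsilon<1$, then*

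$$\dot\Sigma\preceq\operatorname{Var}\{\tilde\psi(\dot\theta)-\psi\}\preceq\frac{\dot\Sigma}{1-\dot\kappa^2\varepsilon^2}.\tag{7}$$

The relative loss is therefore $O(B^2\rho)$ for all linear combinations at once. The bound involves no logarithm of the dimension, and no condition on individual leverages, connectivity or relative dimensions. One permutation serves for all values of the variance components.

For a converse, we allow constructions that need not use permutations. A *linear replicate system of size $B$* is a family of linear maps $L_t:\mathcal H\to\Psi$, $t\in\mathbb Z_B$, with the following properties:

- $L_0A=I$, and $L_tA=0$ for $t\ne0$;
- the distribution of $(L_tv)_t$ is cyclically invariant under normal effects and errors, for all values of the variance components.

The first property says that $L_0v$ is the error of the linear unbiased predictor $L_0z$, and that the other $L_tv=L_tz$ are observable. The *inflation* of the system is the smallest $\lambda$ with $\operatorname{Var}(L_0v)\preceq\lambda\dot\Sigma$.

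**Theorem 4.** *Every linear replicate system of size $B$ has inflation*

$$\lambda\ge1+\rho/\dot\kappa-2/B.$$

*Consequently, along any sequence of designs with $K$ and $\dot\theta$ fixed, linear replicate systems with $B\to\infty$ and $\lambda\to1$ exist if and only if $\rho\to0$.*

The condition $\rho\to0$ is easy to verify. When the $Z_k$ are incidence matrices, let $m_{ki}$ be the largest number of observations at level $i$ of factor $k$ such that no two of them share a level of any other factor.

**Proposition 5.** *For any pattern of incidence,*

$$\rho_0\le\frac{p+\sum_{k\ge1}d_k}{n-1},\qquad \rho_k\le\frac1{d_k}\Big(p+1+\sum_{i=1}^{n_k}\frac K{K+m_{ki}}\Big)\quad(k\ge1).$$

*In the balanced model (2), $\rho=O\{(p+1)/\min(g,h)+1/m\}$.*

Consider model (1) with an arbitrary set of observed cells and $p+1=o\{\min(g,h)\}$. Then $\rho\to0$ provided the number of observed cells diverges, however slowly, in all but a vanishing proportion of the rows and columns. The table may be disconnected and may contain rows with a single observation. For model (2) with fixed $p$, it suffices that $g,h,m\to\infty$, which is the regime of Lyu et al. (2025).

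## 5 Asymptotic length of the prediction intervals

We now allow for estimation of the variance components, and compare (5) with the interval available to an oracle who knows all the distributions. We consider a sequence of designs under the following condition.

**Condition B**

1. Model (3) holds with $K$ fixed. The $u_{ki}$ are mutually independent, and $u_{ki}$ has a fixed distribution $F_k$ with mean zero and variance $\dot\sigma_k^2\in(0,\infty)$.
2. We have $\min_kn_k\to\infty$ and $\rho\to0$.
3. We choose $B\to\infty$ with $B^2\rho\to0$, and $r/B\to1-q\in(0,1)$. The permutation $P$ is that of Theorem 3.

Condition B3 can always be met under B2. Condition B does not imply that a particular prediction error is asymptotically normal, since the level concerned may have only a few observations.

**Theorem 6.** *Suppose Condition B holds. Let $c\in\Psi$ be nonzero and possibly vary along the sequence, and put $s^2=c^T\dot\Sigma c$.*

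*(a) We have $\tilde\theta\to\dot\theta$ in probability. For every consistent estimator $\hat\theta$, including $\dot\theta$ itself,*

$$c^T\{\tilde\psi-\hat\psi(\hat\theta)\}=o_p(s).$$

*(b) Let $G$ be the distribution of $c^T\{\hat\psi(\dot\theta)-\psi\}/s$. The Lévy distance between $G$ and the empirical distribution of $c^TT_1/s,\dots,c^TT_{B-1}/s$ tends to zero in probability.*

*(c) Suppose also that the $F_k$ are sub-Gaussian, and consider (5) for any $\nu\ge2$ targets. Let*

$$R^\circ=\max_l\,|c_l^T\{\hat\psi(\dot\theta)-\psi\}|\big/(c_l^T\dot\Sigma c_l)^{1/2}.$$

*If $x$ is a deterministic sequence with $\Pr(R^\circ>x)\to0$, then $\hat R\le x+o_p\{(\log\nu)^{1/2}\}$.*

Part (a) says that the exact interval is asymptotically centered at the EBLUP. Part (c) gives, for normal effects and errors and $\nu\to\infty$, the familiar bound $\hat R\le\{1+o_p(1)\}(2\log\nu)^{1/2}$. Part (b) determines the length of the pointwise intervals.

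**Corollary 7.** *Suppose Condition B holds. Let $\ell$ be the half-length of (5) for the single target $c^T\psi$, and let $\mathsf q(\cdot)$ be the quantile function of $|c^T\{\hat\psi(\dot\theta)-\psi\}|$. For every $0<\eta<\min(q,1-q)$, with probability tending to one,*

$$\mathsf q(1-q-\eta)-\eta s\le\ell\le\mathsf q(1-q+\eta)+\eta s .$$

*If $G$ converges to the standard normal distribution, then $\ell/s\to\Phi^{-1}(1-q/2)$ in probability.*

So wherever the normal approximation to the BLUP error is correct, the exact interval asymptotically coincides with the normal-theory interval for the same target. Where that approximation fails, the exact interval follows the true error distribution.

## 6 Conclusion

Lyu et al. (2025) showed that prediction errors in large balanced crossed designs are approximately normal. We have shown that, whenever the BLUPs are consistent on average, the data contain exact replicates of the entire error vector of an asymptotically equivalent predictor. This gives finite-sample, distribution-free inference for centered effects and their ranks on arbitrary designs, with pointwise intervals of asymptotically oracle length.

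The results have limits. Exchangeability excludes unmodelled heteroscedasticity and informative missingness. Theorem 4 concerns linear replicates, and does not rule out other procedures when $\rho$ stays away from zero. The constant in Theorem 3 is crude, so its guarantee applies only to very large designs, and we do not know whether $B^2\rho$ can be improved to $B\rho$. We have not studied finite-sample length numerically. However, Theorem 1 holds for any permutation satisfying Condition A2, and the loss from that permutation can be computed for any $\theta$ before the responses are seen.

## Supplementary Material

### S1 Proofs of Theorem 1 and Corollary 2

Since $z=\mathcal A(\psi,0,\dots,0)+v$, we have

$$(T_t(\theta))_t=(\mathcal A^TW\mathcal A)^{-1}\mathcal A^TWv,\qquad (I-\mathbb H)z=(I-\mathbb H)v .$$

The map $P$ is orthogonal, commutes with each $J_k$, and permutes the blocks of $\mathcal A$ cyclically. It therefore commutes with $W$ and $\mathbb H$. Replacing $v$ by $P^{-1}v$ leaves $\tilde\theta$ unchanged, and replaces $T_t(\theta)$ by $T_{t+1}(\theta)$ for every $\theta$. As $P^{-1}v\overset D=v$, the invariance follows.

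Put $R_t=R(T_t;\tilde\theta)$. Let $E_t$ be the event that fewer than $r$ of the other $R_{t'}$ are strictly smaller than $R_t$. These $B$ events have equal probability. At least $r$ of them occur, and exactly $r$ occur if there are no ties. Since $E_0=\{R_0\le\hat R\}$, Theorem 1 follows, and with it (5).

Suppose now that $v$ has a density. Given $(I-\mathbb H)v$, the estimator $\tilde\theta$ is fixed and $(T_t)_t$ is an invertible affine function of $\mathbb Hv$. It therefore has a conditional density on $\Psi^B$, and the scores in Corollary 2 are almost surely distinct. ∎

### S2 A matching lemma

The following lemma is the main technical step. Its proof uses a barrier potential in the manner of Batson et al. (2012). Averaging determinants over matchings is the method of Marcus et al. (2018), who obtained closely related existence results for permuted matrices; Cohen (2016) made their graph construction algorithmic. We give a direct greedy argument. The notation in this section is local.

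**Lemma S1.** *Let $Y_1,Y_2$ be real matrices with $N\ge2$ rows, zero column sums and operator norms at most one. Put $\tau=(\|Y_1\|_F^2+\|Y_2\|_F^2)/(N-1)$. A permutation matrix $\Pi$ with*

$$\|Y_1^T\Pi Y_2\|\le(8\tau)^{1/2}$$

*can be found in polynomially many operations.*

*Proof.* Put $a=(2\tau)^{1/2}$. We may assume $0<a<1/2$, since otherwise every permutation works. Regard the rows of $Y_1$ and $Y_2$ as vectors in two orthogonal summands of one space. We match one pair of rows at a time.

Suppose $d+1\ge2$ rows of each matrix remain. Let $S_l$ be the matrix of sums of squares and products of the remaining rows of $Y_l$ about their mean. Then $\operatorname{rank}S_l\le d$. Put $S=S_1+S_2$.

For a candidate pair, let $f_l$ be $\{(d+1)/d\}^{1/2}$ times the deviation of its $l$th row from the corresponding mean. By the usual updating formula, removing the pair changes $S_l$ to $S_l-f_lf_l^T$. By the same formula for cross products, the sum of $f_1f_2^T$ over all $N-1$ steps is $Y_1^T\Pi Y_2$. For a uniformly chosen pair, $f_1$ and $f_2$ are independent, with mean zero and covariance matrices $S_l/d$.

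Define

$$M=2aI-aS-\sum_{\text{past steps}}(f_1f_2^T+f_2f_1^T).$$

We maintain the invariant

$$M\succ0,\qquad \operatorname{tr}(M^{-1}S)\le da/2.\tag{S1}$$

It holds initially, because $S\preceq I$ and $\operatorname{tr}S=\tau d$. At the end $S=0$, and $M\succ0$ gives $\|Y_1^T\Pi Y_2\|<2a$, as required.

Put $\phi=\operatorname{tr}(M^{-1}S)/d\le a/2$, and denote the updated matrices by $M^+$ and $S^+$. It suffices to find a pair with

$$M^+\succ0,\qquad \operatorname{tr}\{(M^+)^{-1}S^+\}\le(d-1)\phi.\tag{S2}$$

Such a pair can then be located by trying all candidates.

For $s$ near zero, define

$$R(s)=(M-sS)^{-1},\qquad D(s)=\det(M-sS),\qquad D^+(s)=\det(M^+-sS^+).$$

Primes denote derivatives in $s$. Functions written without an argument are evaluated at zero. Let

$$\Delta=(D^+)'+(d-1)\phi D^+.$$

If $M^+\succ0$, the second part of (S2) is equivalent to $\Delta\ge0$.

*Step 1: pairs that violate positivity have $\Delta\le0$.* Write $M^+=M_*-ww^T$, where

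$$M_*=M+\tfrac{1+a}2(f_1-f_2)(f_1-f_2)^T,\qquad w=\big(\tfrac{1-a}2\big)^{1/2}(f_1+f_2).$$

Put $x_l=f_l^TRf_l$. If $M^+$ is not positive definite, then

$$1\le w^TM_*^{-1}w\le w^TRw\le x_1+x_2 .$$

Since $\operatorname E(x_1+x_2)=\phi<1$, at least one pair has $M^+\succ0$. This settles the case $d=1$, where $S^+=0$.

For a pair that violates positivity,

$$\operatorname{tr}(M_*^{-1}S^+)\le\operatorname{tr}(RS^+)=d\phi-x_1-x_2\le(d-1)\phi .$$

Differentiating $D^+(s)=\det(M_*-sS^+)\{1-w^T(M_*-sS^+)^{-1}w\}$ therefore gives

$$\frac{\Delta}{\det M_*}=\{(d-1)\phi-\operatorname{tr}(M_*^{-1}S^+)\}(1-w^TM_*^{-1}w)-w^TM_*^{-1}S^+M_*^{-1}w\le0 .$$

*Step 2: $\operatorname E\Delta\ge0$ when $d\ge2$.* We have

$$M^+-sS^+=M-sS+(a+s)(f_1f_1^T+f_2f_2^T)-f_1f_2^T-f_2f_1^T .$$

Put $x_{12}=f_1^TRf_2$. The determinant formula for a rank two update gives, with $x_1,x_2,x_{12}$ evaluated at $s$,

$$D^+(s)/D(s)=1+(a+s)(x_1+x_2)-2x_{12}-\{1-(a+s)^2\}(x_1x_2-x_{12}^2).$$

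Define the following functions of $s$:

$$\phi_l=\operatorname{tr}(RS_l)/d,\qquad \phi=\phi_1+\phi_2,\qquad \zeta=\operatorname{tr}(RS_1RS_2)/d^2,\qquad \chi=\phi_1\phi_2-\zeta .$$

Then $\operatorname ED^+(s)=D(s)F(s)$, where

$$F(s)=1+(a+s)\phi(s)-\{1-(a+s)^2\}\chi(s).$$

As $D'=-d\phi D$, we obtain $\operatorname E\Delta=D(F'-\phi F)$.

Let $\tilde S_l=R^{1/2}S_lR^{1/2}$. Using $R'=RSR$ and $\operatorname{rank}\tilde S_l\le d$, we find

$$\phi_l'=\operatorname{tr}(\tilde S_l^2)/d+d\zeta\ge\phi_l^2+d\zeta,\qquad \zeta'=2d^{-2}\operatorname{tr}(\tilde S_1^2\tilde S_2+\tilde S_1\tilde S_2^2)\ge0 .$$

Hence $\mu_l:=\phi_l'-\phi_l^2-\zeta\ge\zeta\ge0$. Direct expansion now gives

$$\begin{aligned}F'-\phi F&=a(\phi'+2\chi-\phi^2)-(1-a^2)(\chi'-\phi\chi)\\&=a(\mu_1+\mu_2)-(1-a^2)(\phi_2\mu_1+\phi_1\mu_2+2\phi\zeta-\zeta')\\&\ge(a-2\phi)(\mu_1+\mu_2)\ge0 .\end{aligned}$$

By the two steps, the sum of $\Delta$ over the nonempty set of pairs with $M^+\succ0$ is nonnegative. One of these pairs satisfies (S2). ∎

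### S3 Proof of Theorem 3

Let $Q=A(A^TA)^{-1/2}$. Fix $k$, and regard $U=J_kQ$ as a matrix with $n_k$ rows. It has zero column sums, $\|U\|\le1$ and $\|U\|_F^2\le\rho d_k$. We construct $P_k$ so that, for all $b=(b_t)\in\Psi^B$,

$$\Big|\,\big|\textstyle\sum_tP_k^tUb_t\big|^2-\sum_t|Ub_t|^2\Big|\le70B\rho^{1/2}|b|^2.\tag{S3}$$

*Step 1: forming layers.* Divide the rows into $B$ layers of size $N=\lfloor n_k/B\rfloor$ and fewer than $B$ leftover rows. Let $\Lambda$ be the projection onto the vectors that are constant on each layer and arbitrary on the leftover rows. Its rank is less than $2B$, and $\Lambda\mathbf 1=\mathbf 1$.

For a uniformly random division, $\operatorname E\Lambda$ acts on $\mathbf 1^\perp$ as multiplication by $(\operatorname{rank}\Lambda-1)/d_k$. Some division therefore has $\|\Lambda U\|_F^2\le2B\rho$. This quantity is quadratic in the assignment indicators, so the method of conditional expectations finds such a division.

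We will choose an ordering of each layer. The permutation $P_k$ sends the $i$th row of layer $s$ to the $i$th row of layer $s+1$ modulo $B$, and fixes the leftover rows. It commutes with $\Lambda$, so the difference in (S3) is the sum of the corresponding differences for $\Lambda U$ and $(I-\Lambda)U$. The first is at most

$$B\|\Lambda U\|^2|b|^2\le2B^2\rho|b|^2$$

in absolute value. If $N\le1$, then $\Lambda=I$ and (S3) follows. Assume from now on that $N\ge2$, so that $d_k\le3B(N-1)$.

*Step 2: normalizing the layers.* Let $U_s$ be the block of $(I-\Lambda)U$ in layer $s$. Put

$$D_s=U_s^TU_s+\frac{\|U_s\|_F^2}{\rho d_k}I,\qquad V_s=U_sD_s^{-1/2},$$

with $V_s=0$ if $U_s=0$. Then $\sum_sD_s\preceq2I$. Each $V_s$ has zero column sums, $\|V_s\|\le1$, and

$$\|V_s\|_F^2/(N-1)\le\rho d_k/(N-1)\le3B\rho .$$

*Step 3: ordering the layers.* For a set $\mathcal S$ of layers, let $V_{\mathcal S}$ be the matrices $V_s$, $s\in\mathcal S$, placed side by side. Let $\Gamma_{\mathcal S}$ be $V_{\mathcal S}^TV_{\mathcal S}$ with its diagonal blocks set to zero. We merge the layers along a binary tree of depth $\lceil\log_2B\rceil$.

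Suppose that two disjoint sets $\mathcal S,\mathcal S'$, each of size at most $2^{j-1}$, have been ordered so that $\|\Gamma_{\mathcal S}\|$ and $\|\Gamma_{\mathcal S'}\|$ are at most $\gamma_{j-1}\le1$. Here $\gamma_0=0$. Then $V_{\mathcal S}/\sqrt2$ and $V_{\mathcal S'}/\sqrt2$ satisfy the assumptions of Lemma S1. The lemma gives a common reordering of the layers in $\mathcal S'$ for which

$$\|V_{\mathcal S}^TV_{\mathcal S'}\|\le4(2^j\cdot3B\rho)^{1/2}.$$

This reordering leaves $\Gamma_{\mathcal S'}$ unchanged. So $\|\Gamma_{\mathcal S\cup\mathcal S'}\|\le\gamma_j$, where $\gamma_j=\gamma_{j-1}+4(2^j\cdot3B\rho)^{1/2}$.

At every level $2^j<2B$, and hence

$$\gamma_j\le\frac{4\sqrt6}{1-2^{-1/2}}B\rho^{1/2}\le34B\rho^{1/2}<1 .$$

The induction therefore continues to the root, where $\|\Gamma\|\le34B\rho^{1/2}$.

*Step 4: assembling the bounds.* The block of $\sum_tP_k^t(I-\Lambda)Ub_t$ in layer $s$ is $\sum_tV_{s-t}D_{s-t}^{1/2}b_t$. The difference in (S3) for $(I-\Lambda)U$ thus has absolute value

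$$\Big|\sum_s\sum_{t\ne t'}\big\langle V_{s-t}D_{s-t}^{1/2}b_t,\,V_{s-t'}D_{s-t'}^{1/2}b_{t'}\big\rangle\Big|\le\|\Gamma\|\sum_{s,t}b_t^TD_{s-t}b_t\le68B\rho^{1/2}|b|^2 .$$

Adding the bound from Step 1 proves (S3).

Write $|w|_W^2=w^TWw$. Multiplying (S3) by $\sigma_k^{-2}$ and summing over $k$ gives

$$\Big|\,\big|\textstyle\sum_tP^tQb_t\big|_W^2-\sum_t|Qb_t|_W^2\Big|\le\varepsilon\max_k\sigma_k^{-2}\,|b|^2\le\kappa\varepsilon\sum_t|Qb_t|_W^2 .$$

This is (6). Taking equal variance components shows that $\mathcal A$ is injective.

Finally, put $\delta=\dot\kappa\varepsilon<1$ and $\mathcal G=\mathcal G(\dot\theta)$. We have

$$\operatorname{Var}\{(T_t(\dot\theta))_t\}=(I_B\otimes\dot\Sigma^{1/2})\,\mathcal G^{-1}(I_B\otimes\dot\Sigma^{1/2}).\tag{S4}$$

For $|x|\le\delta$, we have $1-x\le(1+x)^{-1}\le(1-x)/(1-\delta^2)$. Hence

$$2I-\mathcal G\preceq\mathcal G^{-1}\preceq(2I-\mathcal G)/(1-\delta^2).$$

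The diagonal blocks of $\mathcal G$ are identity matrices, so the first diagonal block of this inequality gives (7). ∎

### S4 Proof of Theorem 4

Cyclic invariance for all variance components implies that, for each $k$, the matrix $L_tJ_kL_{t'}^T$ depends only on $t-t'$. Put

$$O=\dot W^{1/2}A\dot\Sigma^{1/2},\qquad N_t=\dot\Sigma^{-1/2}L_t\dot W^{-1/2}.$$

Then $O^TO=I$, $N_0O=I$ and $N_0N_0^T\preceq\lambda I$. In particular, $\lambda\ge1$.

Over the complex numbers, define $\hat N_j=\sum_te^{2\pi\mathrm ijt/B}N_t$. Then

$$\hat N_jO=I,\qquad \hat N_jJ_k\hat N_{j'}^*=0\ \ (j\ne j'),\qquad \sum_j\hat N_j\hat N_j^*=B^2N_0N_0^T .$$

Let $\Pi_j$ be the orthogonal projection onto $\bigoplus_k\operatorname{range}(J_k\hat N_j^*)$. These projections are mutually orthogonal, commute with each $J_k$, and satisfy $\hat N_j\Pi_j=\hat N_j$.

Fix $k$ and put $r_j=\operatorname{rank}(J_k\Pi_j)$, so that $\sum_jr_j\le d_k$. Let $E$ be the projection onto $\operatorname{range}(O^TJ_k)$, with rank $f\le d_k$. Let $E_j$ be the projection onto $\operatorname{range}(E)\cap\ker(J_k\Pi_jO)$, whose rank is at least $f-r_j$. Since $E_j=E_j\hat N_j\Pi_j(I-J_k)OE_j$, the Cauchy–Schwarz inequality gives

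$$2(f-r_j)\le2\operatorname{tr}E_j\le B^{-1}\|E\hat N_j\|_F^2+B\|\Pi_j(I-J_k)OE\|_F^2 .$$

Averaging over $j$ and using $J_kOE=J_kO$, we obtain

$$2f-2d_k/B\le\lambda f+f-\|J_kO\|_F^2 .$$

Now $\|J_kO\|_F^2=\dot\sigma_k^{-2}\operatorname{tr}(J_kA\dot\Sigma A^T)\ge\rho_kd_k/\dot\kappa$. Therefore

$$(\lambda-1)d_k\ge(\lambda-1)f\ge d_k(\rho_k/\dot\kappa-2/B).$$

Maximizing over $k$ proves the bound, and hence the necessity of $\rho\to0$.

For sufficiency, choose $B\to\infty$ with $B^2\rho\to0$. By Theorems 1 and 3, the maps $v\mapsto T_t(\dot\theta)$ form a linear replicate system with inflation tending to one. ∎

### S5 Proof of Proposition 5

The bound on $\rho_0$ holds because $A(A^TA)^{-1}A^T$ is a projection of rank $\dim\Psi$.

For the other bounds, take all variances equal to one and let $\mathbf Z=[I,Z_1,\dots,Z_K]$. The BLUP error for $u=(u_0,\dots,u_K)$ is, up to sign, the projection of $u$ onto $\{w:\mathbf Zw\in\operatorname{range}[\mathbf 1,X]\}$. If the fixed effects are known, it is the projection onto $\ker\mathbf Z$, which has codimension $p+1$ in that space. Centering can only reduce the total squared error. Thus $\rho_kd_k$ is at most $p+1$ plus the total MSE of any linear predictor of $u_k$ that uses the true fixed effects.

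After the fixed effects are subtracted, the mean of the $m_{ki}$ selected observations equals $u_{ki}$ plus independent noise of variance $K/m_{ki}$. The best multiple of this mean has MSE $K/(K+m_{ki})$, which proves the general bound.

In model (2), the row and column means predict $\alpha_i$ and $\beta_j$ with MSE at most $3/h$ and $3/g$. The cell mean minus these two predictors predicts $\gamma_{ij}$ with MSE at most $3(1/m+3/h+3/g)$. The last assertion follows. ∎

### S6 Proofs of Theorem 6 and Corollary 7

Under Condition B, $\delta=\dot\kappa\varepsilon\to0$. Let $\mathbf x=(u_{ki}/\dot\sigma_k)$ be the vector of independent standardized variables. Note that $\langle a,\dot W^{1/2}v\rangle=\langle a,\mathbf x\rangle$ for $a\in\mathcal H$.

*Step 1: consistency of $\tilde\theta$.* By (6) with equal variance components,

$$\mathbb H\preceq(1-\varepsilon)^{-1}\sum_tP^tQQ^TP^{-t}.$$

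It follows that

$$d_k^{-1}\operatorname E|J_k\mathbb Hv|^2\le\max_j\dot\sigma_j^2\,B\rho/(1-\varepsilon)\to0 .$$

Since $|v_k|^2/d_k\to\dot\sigma_k^2$ in probability, $\tilde\theta$ is consistent.

*Step 2: the effect of estimated weights.* Let $\mathcal D$ be either $A$ or $\mathcal A$, and put $b(\theta)=(\mathcal D^TW\mathcal D)^{-1}\mathcal D^TWv$. Define

$$O=\dot W^{1/2}\mathcal D(\mathcal D^T\dot W\mathcal D)^{-1/2},\qquad D=\sum_k\delta_kJ_k,\qquad \delta_k=\dot\sigma_k^2/\sigma_k^2-1 .$$

Then $O^TO=I$, and

$$b(\theta)-b(\dot\theta)=(\mathcal D^T\dot W\mathcal D)^{-1/2}(I+O^TDO)^{-1}O^TD(I-OO^T)\dot W^{1/2}v .$$

Take any linear functional of $b$, scaled so that it has variance one at $\dot\theta$. By the Neumann series, its increment has the form

$$\sum_{j\ge1}\ \sum_{k_1,\dots,k_j}\delta_{k_1}\cdots\delta_{k_j}\langle a_{k_1\dots k_j},\mathbf x\rangle,\qquad |a_{k_1\dots k_j}|\le1,\tag{S5}$$

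with nonrandom vectors $a_{k_1\dots k_j}$.

Let $\eta\le1/\{2(K+1)\}$. The supremum of the absolute value of (S5) over $\max_k|\delta_k|\le\eta$ has expectation at most $\sum_{j\ge1}\{(K+1)\eta\}^j\le2(K+1)\eta$. Hence substituting any consistent estimator for $\dot\theta$ changes the functional by $o_p(1)$.

*Step 3: proof of (a).* Any linear map $L$ with $LA=I$ satisfies $\operatorname{Cov}\{Lv,\hat\psi(\dot\theta)-\psi\}=LA\dot\Sigma=\dot\Sigma$. So (7) gives

$$\operatorname E\big[c^T\{\tilde\psi(\dot\theta)-\hat\psi(\dot\theta)\}\big]^2\le s^2\delta^2/(1-\delta^2).\tag{S6}$$

Together with Steps 1 and 2, this proves (a).

*Step 4: most pairs of replicates are asymptotically independent.* Write

$$Y_t=c^TT_t(\dot\theta)/s=\langle a_t,\mathbf x\rangle .$$

By (6) and (S4), the Gram matrix of $a_0,\dots,a_{B-1}$ tends to the identity in operator norm. Eventually its norm is at most 2, so $|a_t|^2\le2$, and $\sum_ta_{ti}^2\le2$ for each coordinate $i$. Consequently $\sum_t\sum_ia_{0i}^2a_{ti}^2\le4$. All but at most $4B^{1/2}$ values of $t$ therefore satisfy

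$$\max_i|a_{0i}a_{ti}|\le B^{-1/4}.$$

Take any sequence of such values $t\ne0$. Let $I_0$ and $I_t$ be the sets of coordinates at which $|a_{0i}|$ and $|a_{ti}|$, respectively, exceed $B^{-1/16}$. These sets are disjoint, and each has at most $2B^{1/8}$ elements. On $I_0$ we have $|a_{ti}|\le B^{-3/16}$, so $\sum_{i\in I_0}a_{ti}^2\le2B^{-1/4}$. The same holds with $0$ and $t$ interchanged. Up to errors that vanish in $L^2$, we can therefore write

$$Y_0=\sum_{i\in I_0}a_{0i}\mathbf x_i+Y_0',\qquad Y_t=\sum_{i\in I_t}a_{ti}\mathbf x_i+Y_t',$$

where $Y_0'$ and $Y_t'$ are the sums over the coordinates outside $I_0\cup I_t$. The two displayed sums and the pair $(Y_0',Y_t')$ are mutually independent.

The coefficients of $Y_0'$ and $Y_t'$ tend to zero uniformly. Their covariance also tends to zero, by $\langle a_0,a_t\rangle\to0$ and the Cauchy–Schwarz inequality. The $\mathbf x_i$ have finitely many fixed distributions with finite variance. Lindeberg's theorem thus shows that, along any subsequence on which their variances converge, $Y_0'$ and $Y_t'$ converge jointly to independent, possibly degenerate, normal variables. Hence, for every real $\omega$,

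$$\operatorname{Cov}(e^{\mathrm i\omega Y_0},e^{\mathrm i\omega Y_t})\to0,$$

uniformly over these values of $t$.

*Step 5: proof of (b).* By Step 4 and cyclic invariance,

$$B^{-1}\sum_te^{\mathrm i\omega Y_t}-\operatorname Ee^{\mathrm i\omega Y_0}\to0\quad\text{in }L^2 .$$

By (S6), $\operatorname Ee^{\mathrm i\omega Y_0}$ differs from the characteristic function of $G$ by $o(1)$. By Section S1, the differences $c^TT_t/s-Y_t$ all have the same distribution, and they tend to zero in probability by Step 2. We may therefore replace $Y_t$ by $c^TT_t/s$ in the average, and we may omit the term $t=0$.

The distributions $G$ have variance one and so are tight. Take any subsequence on which $G$ converges to a limit $G_\infty$. The empirical characteristic function converges in probability to that of $G_\infty$ at each $\omega$. By bounded convergence, it also converges in probability in $L^1(e^{-\omega^2}d\omega)$, which metrizes weak convergence of probability distributions. This proves (b).

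The same conclusion holds for the distributions of the absolute values. Since $\ell$ is the $r$th smallest of the $|c^TT_t|$, Corollary 7 follows.

*Step 6: proof of (c).* Under the sub-Gaussian assumption, any $\nu$ vectors $a_l$ with $|a_l|\le1$ satisfy

$$\operatorname E\max_l|\langle a_l,\mathbf x\rangle|\le C_0(\log\nu)^{1/2},$$

where $C_0$ depends only on the $F_k$. Apply this to $R^\circ$, to the linear forms in (S6), and term by term in (S5). Also, $\tilde s_l^2/(c_l^T\dot\Sigma c_l)$ lies between the smallest and largest of the ratios $\tilde\sigma_k^2/\dot\sigma_k^2$, so it tends to one uniformly in $l$. We conclude that

$$R(T_0;\tilde\theta)=R^\circ+o_p\{(\log\nu)^{1/2}\}.$$

The event $\hat R>x'$ requires at least $B-r$ of the replicate scores to exceed $x'$. Each score has the distribution of $R(T_0;\tilde\theta)$, so Markov's inequality gives

$$\Pr(\hat R>x')\le\frac{B-1}{B-r}\Pr\{R(T_0;\tilde\theta)>x'\}.$$

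The first factor tends to $1/q$. Taking $x'=x+\eta(\log\nu)^{1/2}$ with arbitrary $\eta>0$ proves (c). ∎
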